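# Sharp Thresholds for Bayesian Moment Matching based SAT Solver Initialization on Planted Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many clauses Bayesian Moment Matching (BMM) needs before its variable order and polarities lead a SAT solver to a solution without a single conflict. We consider planted random $k$-SAT with fixed $k\ge3$, $n$ variables, and a clause-to-variable ratio tending to infinity. BMM runs for one epoch from uniform priors and reads the clauses in random order. We prove that conflict-free solving has a sharp threshold at $\frac{2^k-1}{k}\cdot\frac{n\ln n}{\ln\ln n}$ clauses, whereas Jeroslow-Wang initialization needs $\Omega(n\ln n)$ clauses. The same single epoch is also an optimal estimator of the planted assignment. It attains the best possible error exponent, and it recovers the whole assignment above the information-theoretic threshold of $\frac{2^k-1}{k}\,n\ln n$ clauses.

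## 1. Introduction

A conflict-driven clause-learning (CDCL) solver learns how to branch from its conflicts. Until the first conflict, it has only its initial variable order and polarities to go on. Duan et al. (2020) named the choice of these the *initialization problem* and proposed to solve it by Bayesian Moment Matching. Their method keeps a Beta distribution for each variable and updates it clause by clause. The final mean gives the polarity, and its distance from $1/2$ gives the rank.

This method did better in their experiments than four alternatives, including the heuristic of Jeroslow & Wang (1990). Their theoretical support is a consistency theorem for a naïve Bayes model with one unknown parameter. That theorem does not cover the SAT algorithm, in which each update depends on the current, possibly wrong, beliefs about other variables.

**Conflict-Free Initialization.** The best outcome for an initialization is a run with no conflicts, since the solver then assigns each variable exactly once. We ask: *when does BMM achieve this?* We answer the question for planted random formulas, including the leading constant of the threshold. The answer depends on the ranking as well as on the polarities. The threshold is the point where the bulk of BMM's most confident correct beliefs overtakes its most confident mistake.

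### 1.1. Contributions

All results assume fixed $k\ge3$ and $m$ independent planted clauses with $m/n\to\infty$. BMM starts from uniform priors.

1. **Optimal Recovery in One Epoch.** One epoch of BMM estimates the planted assignment with the optimal error exponent and reaches the information-theoretic threshold for exact recovery. (Section 3)

2. **A Sharp Threshold for Conflict-Free Solving.** A solver initialized by one epoch of BMM becomes conflict-free at $m\sim\frac{2^k-1}{k}\cdot\frac{n\ln n}{\ln\ln n}$. This is smaller than the recovery threshold by a factor $\ln\ln n$. (Section 4)

3. **Separation from Jeroslow-Wang.** Jeroslow-Wang initialization still causes conflicts with a small constant times $n\ln n$ clauses. (Section 5)

## 2. Bayesian Moment Matching

**Problem Setup.** Each variable carries a distribution $Beta(\theta;a,b)$, initially $Beta(\theta;1,1)$, for its probability of being true. Write
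$$\tau=a+b,\qquad \mu=\frac a\tau,\qquad u=\frac ba,\qquad z=-\ln u,\qquad H=\frac{ab}{\tau+1}.$$
On reading a clause, BMM multiplies the product of these distributions by the probability that the clause is satisfied. It then replaces each marginal by the Beta distribution with the same first two moments. An *epoch* reads each clause once.

Consider a variable $x$ of the clause. Let $r\in(0,1)$ be the product, over the other literals, of their current mean probabilities of being false. The marginal likelihood for $x$ is $1-r(1-\theta)$ if $x$ occurs positively and $1-r\theta$ if it occurs negatively. We call these *positive* and *negative* updates, and set
$$g=\frac{r}{1-r(1-\mu)}\quad\text{(positive)},\qquad g=-\frac{r}{1-r\mu}\quad\text{(negative)}.$$
Let $G=\mu(1-\mu)g$, $p=\mu+G$ and $q=1-p$. The exact marginal is then $p\,Beta(a+1,b)+q\,Beta(a,b+1)$.

**Update Analysis.** Let $\Delta$ denote the change in one update.

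**Lemma 1.** *Along any sequence of updates from the uniform prior, the following hold.*

*(a) $G^2/3\le\Delta H\le4G^2$. Moreover $a,b>H\ge1/3$, $\tau\ge2$ and $\Delta\tau\le1$.*

*(b) For some $\omega\in[1/4,1]$, $\ \Delta a=g\omega p(a+1)/\tau$ and $\Delta b=-g\omega q(b+1)/\tau$.*

*(c) $\Delta u=-g(1-\mu)/(a+p)$ and $\Delta(1/u)=g\mu/(b+q)$.*

*(d) Let $h=-\Delta(1/H)$. Both $|\Delta z|$ and $|g|/(\tau+1)$ are at most $\min\{3,\sqrt{6h}\}$, and $|\Delta z-g/(\tau+1)|\le3h$.*

The quantities $h$ sum to at most $3$ over an entire run. The log-odds $z$ therefore has bounded total noise, whatever the other variables do. The proof is in Appendix A of the supplemental material.

## 3. BMM for Planted SAT

Fix $k\ge3$ and draw $\sigma\in\{0,1\}^n$ uniformly. Draw $m$ clauses independently and uniformly among the ordered $k$-tuples of literals on distinct variables that $\sigma$ satisfies. BMM reads them in the order drawn.

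A variable *supports* a clause if its literal is the only one that is true under $\sigma$. Put
$$\kappa=\frac{k}{(2^k-1)n},\qquad\lambda=\kappa m,\qquad L=\frac{\ln n}{\ln\ln n}.$$
Each variable supports $\mathrm{Bin}(m,\kappa)$ clauses, with mean $\lambda$. We write "whp" for "with probability tending to $1$ as $n\to\infty$".

The BMM polarity of a variable is true exactly when $\mu>1/2$. It is *wrong* if it differs from $\sigma$.

**Theorem 1.** *Fix $k\ge3$ and $\delta\in(0,1)$, and let $\lambda\to\infty$.*

*(a) Whp at most $ne^{-(1-\delta)\lambda}$ polarities are wrong after one epoch.*

*(b) If $\lambda\ge(1+\delta)\ln n$, then whp no polarity is wrong after the first epoch or after any later epoch.*

*(c) If $\lambda\le(1-\delta)\ln n$, then every estimator of $\sigma$ errs whp on at least $ne^{-(1+\delta)\lambda}$ variables.*

The proof is in Appendices B and C. Its main step shows that the coupled beliefs become accurate within $O(n)$ clauses and stay accurate. From then on, a variable is unlikely to be wrong unless it supports very few clauses.

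## 4. BMM as a SAT Solver Component

**Initial Variable Selection.** Duan et al. rank variables by $\max(a,b)/\tau$. Equivalently, they rank by the *confidence* $\max(u,1/u)$. Ties may be broken arbitrarily.

**Solver Model.** The solver runs unit propagation to completion, gives the highest-ranked unassigned variable its initial polarity, and repeats. A *conflict* is a falsified clause. This describes a CDCL solver, without preprocessing or random decisions, up to its first conflict. Our results therefore do not depend on how it learns clauses or updates activities afterwards.

**Theorem 2.** *Fix $k\ge3$ and $\delta\in(0,1)$, let $\lambda\to\infty$, and initialize the solver by one epoch of BMM.*

*(a) If $\lambda\ge(1+\delta)L$, then whp it finds a satisfying assignment without a conflict.*

*(b) If $\lambda\le(1-\delta)L$, then whp it has a conflict.*

For 3-SAT the threshold is $\frac73\,n\ln n/\ln\ln n$ clauses. By Theorem 1(c), $n^{1-o(1)}$ polarities are still wrong at this density.

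The proof, in Appendices D–F, compares two confidence levels. A positive fraction of the variables are correct with confidence close to $3\lambda$. The worst mistakes come from bursts of about $L$ misleading clauses near the start of the epoch, and have confidence close to $3L$.

When $\lambda>L$, a linear number of correct variables precede every mistake. Unit propagation then reduces the formula to a forest, on which no decision can cause a conflict. When $\lambda<L$, the solver commits to a harmful mistake before propagation can correct it.

## 5. Comparison with Jeroslow-Wang Initialization

When all clauses have length $k$, Jeroslow-Wang scores are proportional to occurrence counts. The polarity of a variable is its more frequent sign. Duan et al. rank variables by their total number of occurrences. We also allow ranking by the larger of the two literal counts, or by their absolute difference.

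**Theorem 3.** *For each $k\ge3$ there is $c_k>0$ such that, if $\lambda\to\infty$ and $\lambda\le c_k\ln n$, each of these three initializations causes a conflict whp.*

The proof is in Appendix F. Thus, for $(1+\delta)L\le\lambda\le c_k\ln n$, whp BMM is conflict-free and Jeroslow-Wang is not.

## 6. Related Work

The algorithm and the initialization problem are due to Duan et al. (2020), whose consistency proof uses the stochastic approximation framework of Chen & Ryzhov (2020). For one mixture weight, BMM is also known as the probabilistic editor. Hjort & Titterington (2026) give its one-step moment equations and argue that its variance is asymptotically correct. These works keep the number of parameters fixed. Our use of $1/H$ resembles the telescoping sums in the analysis of online Newton methods (Hazan et al., 2007). Karalias et al. (2026) give sufficient conditions for a different continuous method, projected gradient descent on the expected number of violated clauses, to find a solution.

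Multi-stage algorithms solve planted 3-SAT at large constant density (Flaxman, 2003; Krivelevich & Vilenchik, 2006; Feige et al., 2008). Our theorems do not enlarge the range solvable in polynomial time. They give exact thresholds for a general-purpose heuristic that reads each clause once and stores two numbers per variable. The roles of support, frozen variables and a sparse residual formula come from that literature, which builds on Alon & Kahale (1997). Stopping sets come from coding theory (Di et al., 2002).

The closest threshold result we know is due to Bulatov & Skvortsov (2008). They show that strictly improving local search solves planted 3-SAT from $\frac76n\ln n$ clauses on. The threshold in Theorem 2 is of smaller order.

## 7. Conclusion

On planted $k$-SAT of growing density, one epoch of BMM estimates the hidden assignment with the optimal error exponent. Its ranking makes a solver conflict-free well before exact recovery is possible, and at densities where Jeroslow-Wang is not conflict-free. These results are asymptotic and make no claim about industrial or cryptographic instances. We do not bound the number of conflicts below the threshold, and the conflict-free threshold for several epochs remains open.

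# Supplemental Material

Throughout, $n$ is large. Constants may depend on $k$ and on parameters already fixed, but not on $n$. Except in the proof of Theorem 1(c), we rename literals so that $\sigma$ is all true. A wrong polarity then requires $u\ge1$.

## A. The Update

**Proof of Lemma 1.** Put $N=ab+aq+bp$ and
$$D=N+(\tau+2)pq=(a+1)(b+1)-(a+1)p^2-(b+1)q^2.$$
Then
$$H(\tau+1)=ab\le N\le D\le(a+1)(b+1)=(1+H)(\tau+1).$$
Under the exact marginal, $\mathbb E\theta=\frac{a+p}{\tau+1}$ and $\mathbb E\,\theta(1-\theta)=\frac{N}{(\tau+1)(\tau+2)}$. Since $(a+p)(b+q)=N+pq$, the matched parameters are
$$a'=(a+p)N/D,\qquad b'=(b+q)N/D.$$
Thus $\Delta\tau\le1$ and $H'=N^2/((\tau+2)D)$. Substituting $p=\mu+G$ gives
$$N^2-(\tau+2)DH=G^2\big[(b-a)^2+H(\tau+2)^2\big]=G^2\tau^2(1+H),$$
so
$$\Delta H=\frac{G^2\tau^2(1+H)}{(\tau+2)D}.$$
Hence $H\ge1/3$ always. Since $H\le\tau^2/(4(\tau+1))$, we have $\tau\ge2$. The bounds on $D$ now give (a).

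The identity $N-a(\tau+2)q=(a+1)\tau G$ and its mirror image give (b), with $\omega=ab/D\ge H/(1+H)$. Part (c) follows from $bp-aq=\tau G=gab/\tau$.

For (d), note that $\Delta z=\zeta(p)$, where $\zeta(t)=\ln(1+t/a)-\ln(1+(1-t)/b)$. We have $\zeta(\mu)=0$ and $\zeta'(\mu)G=g/(\tau+1)$. On $[0,1]$, $|\zeta'|\le1/H$ and $|\zeta''|\le1/H^2$. Part (a) gives $h\ge G^2/(6H^2)$, and Taylor's theorem finishes the proof. ∎

We record some consequences. Let $v=r/(1-r)$ and $\beta=b/(\tau+1)$, so that $\beta\ge1/(1+4/u)$. Every update satisfies
$$r\le|g|\le v,\qquad|\Delta u|\le3v,\qquad|\Delta(1/u)|\le3v.\tag{1}$$
A positive update has $g\mu=rp$ and $g(1-\mu)\ge rq$. Parts (b) and (c) give
$$\Delta u=-\frac1a\cdot\frac{r\beta}{1-r\beta},\qquad\Delta(1/u)\le\frac rb,\qquad\Delta(a-b)\ge\frac{r(p^2+q^2)}4\ge\frac r8.\tag{2}$$
A negative update has $q\le(1+v)b/\tau$, and satisfies
$$\Delta u=\frac ra\cdot\frac{b}{b+(1-r)(a+1)}\le\frac ra,\tag{3}$$
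$$|\Delta a|+\Delta b\le2v,\qquad\Delta b\le\frac{v(b+1)}\tau,\qquad\Delta b\le\frac{v(1+v)\,b(b+1)}{\tau^2}.\tag{4}$$

## B. The Beliefs Become Accurate

Extend the formula to an infinite i.i.d. sequence of clauses, with filtration $\mathcal F_j$. A subscript $j$ denotes the state after $j$ clauses, and $\bar u_j$ is the average of $u_j$ over all variables. All variables have the same law, so fix one variable $x$.

Let $\pi$ range over the sign patterns of the other $k-1$ literals in a clause containing $x$, and let $*$ be the all-negative pattern. With $\pi=*$, the variable $x$ must occur positively and supports the clause. With any other pattern it may have either sign. Each of these $2^k-1$ possibilities has probability $\kappa$ at each step.

The other variables $y$ of the clause are uniformly chosen. The mean of a nonnegative function of one of them is thus at most twice its average over all variables. For fixed other variables, the values of $r$ satisfy $\sum_\pi r_\pi=1$, and
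$$1-r_*\le\sum_yu(y);\qquad r_\pi\le1-\mu(y)\ \text{ and }\ v_\pi\le u(y)\ \text{ if $y$ is positive in }\pi.\tag{5}$$

Set $g=0$ when $x$ is absent from the next clause, and define
$$\bar g_j=\frac{\mathbb E[g\mid\mathcal F_j]}{\kappa}=\mathbb E\Big[\sum_\pi\frac{r_\pi}{1-r_\pi(1-\mu)}-\sum_{\pi\ne*}\frac{r_\pi}{1-r_\pi\mu}\ \Big|\ \mathcal F_j\Big].$$

**Lemma 2.**

*(a) If $z\le0$, then $\bar g\ge2^{1-k}(1-2\mu)$.*

*(b) For each $B_0$ there is $\varepsilon\in(0,1)$ such that $\bar g\ge\varepsilon$ whenever $z\le B_0$ and at most $\varepsilon n$ variables have $z<-\varepsilon$.*

*(c) If $\bar u\le2^{-k}$, then $\bar g\ge0$.*

*Proof.* In (a), each pattern contributes at least $r_\pi^2(1-2\mu)$ in total, and $\sum r_\pi^2\ge2^{1-k}$.

For the other parts, bound the integrand below by
$$I=1-\sum_{\pi\ne*}\frac{r_\pi}{1-r_\pi\mu}.$$
If every other variable of the clause has $\mu(y)\ge1/2$, then $r_*$ is the largest $r_\pi$. In that case
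$$I\ge1-\frac{1-r_*}{1-r_*\mu}\ge2^{1-k}(1-\mu).$$
For $z\le B_0$, the function $I$ is bounded and uniformly continuous in the means. This proves (b). Finally, (5) gives $\bar g\ge1-2^k\bar u$, which proves (c). ∎

**Lemma 3.** *Uniformly in $n$, $\ \Pr(\sup_ju_j\ge t)=O(t^{-2})$.*

*Proof.* Let $\Psi(u)=(u-1)_+^2$, and let $u_0$ be a large constant.

Suppose first that $u>u_0$. For any $\xi\ge\Delta u$ we have $\Delta\Psi\le2(u-1)\xi+\xi^2$. By (2) and (3), we may take $\xi=-(r\beta+r^2\beta^2)/a$ for positive updates and $\xi=r/a$ for negative ones. Summing over the $2^k-1$ possibilities,
$$\sum\xi\le\frac{1-\beta-2^{1-k}\beta^2}{a}\le-\frac{2^{-k}}a,\qquad\sum\xi^2\le\frac{12\cdot2^k}{a}.$$
So $\Psi$ has nonpositive drift if $u_0$ is large enough.

For $u\le u_0$, Taylor expansion in $z$ and Lemma 1(d) give a constant $K$ with
$$\Delta\Psi\le-u\Psi'(u)\frac{g}{\tau+1}+Kh.\tag{6}$$
The first term has nonpositive mean by Lemma 2(a). Hence $\Psi(u_j)+K/H_j$ is a nonnegative supermartingale starting at $3K$. Apply the maximal inequality. ∎

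**Lemma 4.** $\displaystyle\lim_{T\to\infty}\limsup_{n\to\infty}\ \mathbb E\sup_{j\ge Tn}u_j=0.$

*Proof.* Write $z_j=\sum_{i<j}d_i+R_j$, where $d_i=\kappa\bar g_i/(\tau_i+1)$ and $|d_i|\le3k/n$. By Lemma 1(d), an increment of $R$ is a martingale difference with second moment at most $6\,\mathbb Eh$, plus a term of size at most $3h$. Doob's inequality and $\sum h\le3$ give
$$\mathbb E\sup_{j\le i\le j'}|R_i-R_j|\le11\big(\mathbb E[1/H_j-1/H_{j'}]\big)^{1/2}\le20.\tag{7}$$

*Step 1: a window with little noise.* Fix $B_0,\alpha>0$, and take $\varepsilon$ from Lemma 2(b). Choose $B$ so that, except with probability $\alpha\varepsilon/2$,
$$z_i\ge-B\quad\text{and}\quad\tau_i+1\le Bi/n\qquad\text{for all }i\ge n.\tag{8}$$
The first bound uses Lemma 3. The second uses $\Delta\tau\le1$ and the maximal inequality for averages of the i.i.d. occurrence indicators of $x$.

Under (8), there is a constant $c>0$ such that $d_i\ge c/i$ in each of two situations: when $z_i\le-\varepsilon/3$, and when the hypotheses of Lemma 2(b) hold. Choose an integer $Q$ with $c\ln Q\ge B+B_0+1$.

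The total decrease of $\mathbb E[1/H]$ is at most $3$. By (7), a bounded number of the windows $[Q^{2l}n,Q^{2l+2}n]$, $l\ge0$, must therefore include a window $[j,Q^2j]$ on which $R$ oscillates by at most $\varepsilon/3$, except with probability $\alpha\varepsilon/2$. Call a variable *tame* if it satisfies this oscillation bound and (8). With probability at least $1-\alpha$, all but $\varepsilon n$ variables are tame.

*Step 2: climbing.* Let $x$ be tame, $j'\in\{j,Qj\}$ and $\ell\le B_0$. Suppose that on $[j',Q^2j]$ we have $d_i\ge c/i$ whenever $z_i\le\ell$. We claim that $z_i\ge\ell-2\varepsilon/3$ on $[Qj',Q^2j]$.

Indeed, $z$ cannot stay at or below $\ell$ throughout $[j',i]$, since then $z_i\ge-B+c\ln Q-\varepsilon/3>\ell$. After its last visit above $\ell$, it loses at most $3k/n$ through the drift and $\varepsilon/3$ through $R$. This proves the claim.

Apply the claim with $j'=j$ and $\ell=-\varepsilon/3$. Every tame variable has $z\ge-\varepsilon$ on $[Qj,Q^2j]$. If all but $\varepsilon n$ variables are tame, we may apply it again with $j'=Qj$ and $\ell=B_0$. At the deterministic time $j_0=Q^2j=O(n)$ we obtain
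$$\Pr(z_{j_0}<B_0-1)\le2\alpha.$$

*Step 3: persistence.* Let $\nu_0$ be the first $i\ge j_0$ with $\bar u_i>2^{-k}$. Between $j_0$ and $\nu_0$ the drift is nonnegative, by Lemma 2(c). By (7), taking $B_0$ large and $\alpha$ small makes $u^*=\sup_{j_0\le i\le\nu_0}u_i$ arbitrarily small in probability. Lemma 3 gives uniform integrability, so $\mathbb Eu^*$ is arbitrarily small too.

On $\{\nu_0<\infty\}$ the average of $u^*$ over the variables exceeds $2^{-k}$. Hence $\Pr(\nu_0<\infty)\le2^k\mathbb Eu^*$. A second use of uniform integrability finishes the proof. ∎

**Lemma 5.** *For every $s\ge1$ and $\varepsilon>0$ there is an integer $T\ge2$ such that the stopping time*
$$\nu=\min\Big\{j\ge Tn:\ \frac1n\sum_y\big(e^{su_j(y)}-1\big)>\varepsilon\Big\}$$
*satisfies $\Pr(\nu<\infty)\le\varepsilon$ for large $n$.*

*Proof.* Let $\Psi(u)=e^{2su}$. We claim that there are $\varepsilon_1,K>0$ such that $\Psi(u)+K/H$ has nonpositive drift whenever $\bar u\le\varepsilon_1$.

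For $u\le1$, this follows from the expansion (6) and Lemma 2(c). For $u>1$, (3) and (5) show that negative updates contribute $O(\kappa\bar u/a)\Psi$ to the drift. A supported clause with $r\ge1/2$ arrives with probability at least $\kappa(1-4k\bar u)$. By (2) it gives $\Delta u\le-1/(10a)$, and so $\Delta\Psi\le-\Psi/(20a)$. Other positive updates also decrease $\Psi$. The claim follows for small $\varepsilon_1$.

By Lemma 4, choose $T_1$ so that the event $\mathcal E=\{\bar u_j\le\varepsilon_1\text{ for all }j\ge T_1n\}$ has probability at least $1-\varepsilon/2$. Each occurrence raises $u$ by at most $3$, so $\mathbb E\Psi(u_{T_1n})=O(1)$. The maximal inequality for the stopped supermartingale gives
$$\Pr\Big(\mathcal E,\ \sup_{j\ge T_1n}e^{su_j}\ge t\Big)=O(t^{-2}).$$
Together with Lemma 4, this yields $\mathbb E[\sup_{j\ge Tn}(e^{su_j}-1);\mathcal E]\le\varepsilon^2/2$ for large $T$. Apply Markov's inequality to the average over the variables. ∎

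## C. Proof of Theorem 1

**Lemma 6.** *Fix $\eta\in(0,1/4]$ and $\Theta\ge1$. Put $\gamma=16\ln(2/\eta)$ and $W=a-\Theta b$. Take $T$ and $\nu$ from Lemma 5, with $s=2\gamma\Theta$ and any sufficiently small $\varepsilon$. Then*
$$\exp\big(-\gamma W_j+(1-\eta)\kappa j\big)\,\mathbf 1\{j\le\nu\},\qquad j\ge Tn,$$
*is a supermartingale. For all $j\ge Tn$,*
$$\Pr(W_j\le\eta\kappa j/\gamma,\ j\le\nu)=O\big(e^{-(1-2\eta)\kappa j}\big).\tag{9}$$

*Proof.* By (2) and (4), positive updates have $\Delta W\ge r/8$, and negative updates have $\Delta W\ge-2\Theta v$. For $Tn\le j<\nu$, (5) gives
$$\mathbb E[e^{-\gamma\Delta W}-1\mid\mathcal F_j]\le-\kappa(1-4k\varepsilon)(1-\eta/2)+2^k\kappa\varepsilon\le-(1-\eta)\kappa.$$
The first term comes from supported clauses with $r\ge1/2$. The initial expectation is $O(1)$, because $-W\le\Theta\tau$ and $\tau_{Tn}-2$ is dominated by $\mathrm{Bin}(Tn,k/n)$. Markov's inequality gives (9). ∎

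**Part (a).** Apply (9) with $j=m$, $\Theta=1$ and $\eta=\delta/4$. Then apply Markov's inequality to the number of variables with $W_m\le0$ on $\{\nu=\infty\}$. The failure probability is at most $\varepsilon+o(1)$, and $\varepsilon$ is arbitrary.

**Part (b).** Choose $\eta$ with $(1-2\eta)(1+\delta)>1$. By (9) and Chernoff bounds, there are $c,C>0$, independent of $\Theta$, with the following property. For each fixed $\Theta$, whp every variable has $W_m\ge c\lambda$, supports at least $c\lambda$ clauses, and occurs in at most $C\lambda$ clauses.

Consider a later epoch. While all variables have $W\ge0$, they all have $u\le1/\Theta$. By (4) and (5), a negative update then lowers $W$ by at most $2/\Theta+8/\Theta^2\le10/\Theta$. If $\Theta\ge2k$, a supported clause raises $W$ by at least $1/16$.

Choose $\Theta\ge2k$ with $10C/\Theta<c/16$. Then every $W$ stays positive during the epoch and ends no lower than it began. Induction on the epochs proves (b).

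**Part (c).** The events that different variables support no clause are negatively correlated. By Chebyshev's inequality, whp at least $U_0=ne^{-\lambda}/2$ variables support no clause. Flipping any one of them gives another solution.

Given the formula, $\sigma$ is uniform among its solutions. Fix the estimator's output $\hat\sigma$, and let $d=ne^{-(1+\delta)\lambda}\ge1$. Call a solution *close* if it is within distance $d$ of $\hat\sigma$ and has at least $U_0$ solutions as Hamming neighbours.

A close solution has at least $U_0-d$ such neighbours farther from $\hat\sigma$. Each of those has at most $d+1$ neighbours nearer to $\hat\sigma$. By double counting, the fraction of solutions that are close is at most $(d+1)/(U_0-d)=o(1)$. ∎

## D. The Extreme Confidence Levels

In this appendix we use Lemma 6 with $\Theta=1$ and $\eta=1/4$, and write $c_0=1/(4\gamma)$.

Let $A_x$ be the sum of $r$ over the updates of $x$ by clauses that it does not support. Let $s_x$ be the number of clauses that it supports. By (2) and (3),
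$$u(x)\le1+3A_x,\qquad1/u(x)\le1+3(A_x+s_x).\tag{10}$$

**Lemma 7.** *Let $\lambda\le2\ln n$, and fix $c>c'>0$. Whp at most $n^{1-c'}$ variables end the epoch with $A_x\ge cL$.*

*Proof.* Fix a small $\alpha>0$, and take $\varepsilon\le2^{-k}c_0\alpha$ in Lemma 6. Since $\tau\ge W$, (9) gives
$$\Pr(\tau_j\le c_0\kappa j,\ j\le\nu)=O(e^{-\kappa j/2}).$$
Put $B_j=\mathbb E[b_j+1;\,j\le\nu]$. We use the second bound in (4) when $\tau_j>c_0\kappa j$, and the first bound otherwise. For $j\ge Tn$ this gives
$$B_{j+1}\le(1+\alpha/j)B_j+O(\kappa e^{-\kappa j/2}).$$
Hence $B_j=O((\kappa j)^\alpha)$. Since $1-\mu=b/\tau$, it follows that $\mathbb E[1-\mu_j;\,j\le\nu]=O((\kappa j)^{\alpha-1})$.

By (5), the conditional means of the increments of $A_x$ sum to at most
$$M=2^{k+1}\kappa\sum_{j<m}\frac1n\sum_y(1-\mu_j(y)).$$
The previous estimate gives $\mathbb E[M;\nu=\infty]=O((\ln n)^\alpha)$. As $\varepsilon$ is arbitrary, whp $M\le(\ln n)^{2\alpha}$.

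The increments of $A_x$ lie in $[0,1]$, so $\mathbb E\exp(tA_x-(e^t-1)M)\le1$ for every $t>0$. Taking $t=(1-3\alpha)\ln\ln n$ gives
$$\Pr\big(A_x\ge cL,\ M\le(\ln n)^{2\alpha}\big)\le n^{-(1-3\alpha)c+o(1)}.$$
Choose $\alpha$ with $(1-3\alpha)c>c'$ and apply Markov's inequality. ∎

We next show that prescribed update histories occur in the random formula. Suppose a variable starts from the prior and receives only positive updates, all with the same $r$. Then $b\le1$ and $\mu\ge1/2$, so Lemma 1(c) gives $\Delta(1/u)\ge r/4$. After $i$ updates,
$$1-\mu\le\frac1{2+ir/4}.\tag{11}$$

Let $m_K$ be the mean after $K$ such updates with $r=2^{1-k}$, so that $m_K\to1$. Call the numbers $m_K^{k-1}$ and $(1-m_K)^{k-1}$ *available*. They come arbitrarily close to $1$ and to $0$. A *script* is a sequence of updates, each specified by a sign and a value of $r$ from a fixed finite set of available values.

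**Lemma 8.** *Consider a script of length $1\le J=O(\ln n)$ and a time $2n\le j=O(n\ln n)$. There is $Z_0=ne^{-O(J+j/n)}/J!$ such that, if $Z_0\ge n^{\Omega(1)}$, whp at least $Z_0$ variables have this script as their entire history up to time $j$.*

*Proof.* We realize the script by a tree of clauses. The root occurs in $J$ clauses at times in $(n,2n]$, with the prescribed signs. The other literals of these clauses are positive and lie on distinct new variables.

Each of those variables occurs in $K$ clauses at times in $[1,n]$, always with the same sign and together with new positive literals. Its mean becomes $m_K$ or $1-m_K$. Choose $K$ and the sign to produce the required $r$. In every clause, the variable nearest the root is listed first.

Let $Z$ count the copies of this tree that form a whole component of the first $2n$ clauses, and whose root has no further occurrence up to time $j$. The copies are vertex-disjoint, and each root follows the script.

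The tree has $t=O(J)$ clauses and $w=1+(k-1)t$ variables. There are at least $(n-w)^{t+w}e^{-O(J)}/J!$ choices of positions and variables. Each specified clause has probability at least $(2n)^{-k}$. The avoidance conditions have probability at least $(1-kw/n)^{2n}(1-k/n)^j$. Since $t+w=kt+1$,
$$\mathbb EZ\ge ne^{-O(J+j/n)}/J!.$$

Let $Z^{(i)}$ be the count after resampling clause $i$. The Efron-Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})_+^2$. One resampling destroys at most $k+1$ copies. For a given copy, the destruction probabilities sum over $i$ to at most $t+jkw/n=O(\ln^2n)$. Therefore $\operatorname{Var}Z=O(\ln^2n)\,\mathbb EZ$, and Chebyshev's inequality applies. ∎

We use three scripts.

**Priming.** Repeat a positive update with one small available $r$. Since $G\le r(1-\mu)$, Lemma 1(a) and (11) give $H\le1/3+9r$ throughout. Also $u\to0$ and $b\le H(1+4u)$. So for any $\varepsilon>0$, a script of constant length achieves $b\le1/3+\varepsilon$ with $a$ as large as desired.

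**Misleading.** Use the mirror image of priming to obtain $a\le1/3+\varepsilon$ and $b\ge1$. Continue with $J$ negative updates with $r\ge1-\varepsilon$. These decrease $a$ and increase $b$, so (3) gives $u\ge(3-O(\varepsilon))J$. The script has no positive update.

**Damping.** With one fixed $r$, use a positive update when $z\le0$ and a negative update otherwise. Then $|z|\le3$, so $|G|$ is bounded below. For any constant $K$, we reach $H\ge K$ in a constant number of steps. By (2) and (3), the confidence after any $i$ further updates is at most $e^3+i/K$.

**Lemma 9.** *Let $\lambda\to\infty$. For every $\alpha>0$ there is $\rho>0$ such that, for large $n$, with probability at least $1-\alpha$ at least $\rho n$ variables end the epoch with $1/u\ge(3-\alpha)\lambda$.*

*Proof.* Take a small $\varepsilon$ in Lemma 6, and then a large constant $W_0$. By Lemma 8 and priming, there is $\rho>0$ such that whp at least $2\rho n$ variables have $b\le1/3+\varepsilon$ and $W\ge2W_0$ at time $Tn$. Condition on $\mathcal F_{Tn}$ and fix such a variable. The implied constants below depend only on $k$.

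By Lemma 6 and the maximal inequality, except with probability $e^{-\gamma W_0}$,
$$W_j\ge w_j:=W_0+c_0\kappa(j-Tn)\qquad\text{for }Tn\le j\le\nu.$$
On this event, (4) shows that a negative update at step $j+1\le\nu$ increases $\ln(b/(b+1))$ by at most $v(1+v)/w_j^2$. By (5) and the definition of $\nu$, these bounds have expected sum $O(1/W_0)$. For large $W_0$ we conclude that, except with probability $\varepsilon$, we have $b\le1/3+2\varepsilon$ and $u\le\varepsilon$ up to time $\nu$.

While these bounds hold, Lemma 1(c) shows that a supported clause raises $1/u$ by at least $(3-O(\varepsilon))r$. Other positive updates also raise it. By (1), a negative update lowers it by at most $3v$.

Whp the variable supports at least $(1-\varepsilon)\lambda$ clauses in $(Tn,m]$. Over $(Tn,\min(m,\nu)]$, consider the sum of $1-r$ over supported clauses and the sum of $v$ over negative updates. By (5), both have mean $O(\varepsilon\lambda)$. Thus, except with probability $O(\sqrt\varepsilon)$, either $\nu<\infty$ or
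$$1/u_m\ge(3-O(\sqrt\varepsilon))\lambda.$$
By Markov's inequality and Lemma 5, with probability $1-O(\sqrt\varepsilon)$ at least half of the primed variables satisfy this bound. ∎

## E. Structure of the Formula

A set $U$ of variables is a *stopping set* if every clause supported by a variable of $U$ contains another variable of $U$. It is a *forest* if the bipartite graph joining its variables to the clauses containing them is acyclic. The *span* of a set $S$ is obtained by repeatedly adding the last variable of any clause whose other $k-1$ variables are already present.

**Lemma 10.** *Let $\lambda\to\infty$ and fix $\rho\in(0,1/3)$. The following hold whp.*

*(a) Every stopping set of size at most $(1-\rho)n$ is a forest and has size less than $\rho n$.*

*(b) All but $o(n)$ variables are true in every satisfying assignment.*

*(c) Every set $S$ with $|S|\le n/(4\lambda^2)$ has a span of size at most $4|S|$.*

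*Proof.* (a) Fix $U$ of size $1\le w\le(1-\rho)n$. Say that a clause *opens* $U$ if it is supported by a variable of $U$ and contains no other variable of $U$. This has probability at least $2cw/n$, for some $c=c(k,\rho)>0$. A union bound excludes stopping sets with $w\ge\rho n$.

A stopping set that is not a forest has a connected component $U$ containing a cycle. That component is itself a stopping set, and satisfies $\sum_C(|C\cap U|-1)_+\ge w=|U|$. Put $\xi=\max\{1,c2^{-k}n/w\}$. For one random clause $C$,
$$\mathbb E\big[\xi^{(|C\cap U|-1)_+};\ C\text{ does not open }U\big]\le1-\frac{2cw}n+\sum_{i=2}^k\binom ki\Big(\frac wn\Big)^i(\xi^{i-1}-1)\le1-\frac{cw}n.$$
The expected number of such sets $U$ is therefore at most
$$\sum_{w\ge1}\binom nw\xi^{-w}e^{-cwm/n}\le\sum_{w\ge1}\big(e2^kc^{-1}e^{-cm/n}\big)^w=o(1).$$

(b) The false variables of a solution form a stopping set that contains no all-positive clause. By a union bound, whp every such set has size at most $n/2$, and hence less than $\rho n$ by (a). Unions of stopping sets are stopping sets. Since $2\rho<1-\rho$, adding these sets one at a time shows that their union also has size less than $\rho n$. This holds for every fixed $\rho$.

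(c) A larger span would contain a set of $w=4|S|\le n/\lambda^2$ variables with $t=3w/4$ clauses entirely inside it. The expected number of such sets of size $w$ is at most
$$\binom nw\binom mt\Big(\frac wn\Big)^{3t}\le\big(O(1)\lambda^{3/4}(w/n)^{1/2}\big)^w\le\big(O(\lambda^{-1/4})\big)^w.$$
The sum over $w\ge1$ is $o(1)$. ∎

## F. Proofs of Theorems 2 and 3

**Proof of Theorem 2(a).** As long as all decisions agree with $\sigma$, so do all propagated values, and there is no conflict. Theorem 1(b) thus settles the case $\lambda\ge2\ln n$.

Suppose $\lambda<2\ln n$, and put $\Lambda=3(1+\delta/2)L$. By Lemma 7, whp every variable has $A_x<(1+\delta/3)L$. By (10), every variable with a wrong polarity then has confidence below $\Lambda$. For small $\alpha$, Lemma 9 gives at least $\rho n$ variables of confidence at least $\Lambda$, with probability at least $1-\alpha$.

Stop the solver when all variables of confidence at least $\Lambda$ are assigned and propagation is complete. All assignments so far agree with $\sigma$. The unassigned set has size at most $(1-\rho)n$. It is a stopping set, because otherwise some clause would be unit. By Lemma 10(a), it is a forest.

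Before each later decision, every unsatisfied clause has at least two unassigned variables. The decision variable, the variables it implies, and their reason clauses form a connected subgraph of the forest. A falsified clause would contain two of these variables and would not be a reason clause. It would therefore close a cycle.

So there is no conflict, with probability at least $1-\alpha-o(1)$. Since $\alpha$ is arbitrary, the claim follows. ∎

Both lower bounds use the next lemma. Fix $\eta\in(0,1/2)$. Call the last $\lfloor n^{1-\eta}\rfloor$ clauses *late* and the others *early*.

**Lemma 11.** *Let $\lambda\to\infty$ with $\lambda\le\ln n$. Suppose that the early clauses determine disjoint sets $X,Y$ and a set $S$ with the following properties.*

1. *Whp $|X|\ge n^{2\eta}$, $|Y|=\Omega(n)$ and $|S|\le n/(5\lambda^2)$.*
2. *No variable of $X$ occurs positively in an early clause.*
3. *Whenever $x\in X$ and $y\in Y$ occur in a late clause $(x\vee\neg y\vee\cdots)$ and in no other late clause, $x$ receives the polarity false. Moreover, every variable ranked before $x$ differs from $y$, and lies in $S$ or in a late clause.*

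*Then whp the solver has a conflict.*

*Proof.* Call a late clause *special* if it has the form $(x\vee\neg y\vee\neg y_2\vee\dots\vee\neg y_{k-1})$ with $x\in X$ and $y\in Y$. Given the early clauses, this has probability $\Omega(|X|/n)$ and at most $1/7$. Whp a special clause exists. Let $C$ be the first one.

Given $C$ and its position, each other late clause contains $x$ or $y$ with probability $O(1/n)$. So whp none does. By Lemma 10(b), applied to the early clauses, whp $y,y_2,\dots,y_{k-1}$ are true in every solution. Then $x$ is true in every solution of the full formula.

Let $S'$ consist of $S$, the variables of the other late clauses, and the variables of $C$ other than $y$. Let $\Sigma$ be its span with respect to all clauses except $C$. Whp $|S'|\le n/(4\lambda^2)$, so $|\Sigma|=o(n)$ by Lemma 10(c).

Condition on the position of $C$ and on the whole formula except the entry $y$ of $C$. This determines $\Sigma$, while $y$ is uniform on $Y$ with at most $k-2$ elements removed. Hence whp $y\notin\Sigma$.

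While $x$ and $y$ are both unassigned, $C$ is not unit and all decisions lie in $S'$. All propagated variables therefore lie in $\Sigma$. Unless a conflict has already occurred, $x$ is thus assigned before $y$. It is assigned either by a decision or by propagation from a clause other than $C$. Both make it false. No solution extends this assignment, so a conflict follows. ∎

**Proof of Theorem 2(b).** Take $\eta=\delta/9$ and $\Lambda=3(1-\delta/2)L$. We define three sets using the state after the early clauses.

Let $X$ contain the variables with no positive occurrence and with $u\ge3(1-\delta/3)L$. Apply Lemma 8 to the misleading script with $J=\lfloor(1-\delta/4)L\rfloor$ and small $\varepsilon$. We have $(J+O(1))!=n^{1-\delta/4+o(1)}$ and $e^{O(L)}=n^{o(1)}$. So whp $|X|\ge n^{\delta/4-o(1)}\ge n^{2\eta}$.

Let $Y$ contain the variables of confidence at most $\delta L/6$. By Lemma 8, whp $\Omega(n)$ variables follow the damping script up to time $2n$. Whp all but $o(n)$ variables have at most $2^{k+1}\lambda$ occurrences. Taking $K$ large gives $|Y|=\Omega(n)$.

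Let $S$ contain the variables of confidence at least $\Lambda$. By (10), each has $A_x\ge\delta L/5$ or $s_x\ge(1-3\delta/4)L$. Lemma 7 bounds the number of the first kind, and the Chernoff and Markov inequalities bound the second. Whp $|S|\le ne^{-\Omega(L)}\le n/(5\lambda^2)$.

It remains to check property 3. The one late update of $x$ has $r\le\mu(y)$, and hence $v\le1/u(y)\le\delta L/6$. By (1), $x$ ends with
$$u\ge3(1-\delta/3)L-\delta L/2=\Lambda.$$
The final confidence of $y$ is at most $\delta L/6+3<\Lambda$. Variables outside the late clauses are unchanged. Lemma 11 applies. ∎

**Proof of Theorem 3.** Take $\eta=1/4$ and $J=\lceil2^{k+2}\lambda\rceil$. Counting early occurrences only, let

- $X$ contain the variables with exactly $J$ occurrences, all negative;
- $Y$ contain those with at most $2^{k+1}\lambda$ occurrences;
- $S$ contain those with at least $J-1$ occurrences.

The mean number of occurrences is at most $(2^k-1)\lambda$. So whp $|Y|=n-o(n)$ and $|S|\le ne^{-\Omega(\lambda)}$. If there are $m'$ early clauses, then
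$$\mathbb E|X|=n\binom{m'}J\big((2^{k-1}-1)\kappa\big)^J(1-k/n)^{m'-J}\ge ne^{-O(\lambda)}.$$
This is at least $n^{2/3}$ when $c_k$ is small. Resampling a clause removes at most $2k$ variables from $X$. The variance argument of Lemma 8 therefore gives $|X|\ge n^{1/2}$ whp.

In the situation of property 3, $x$ has polarity false. Its score, measured in occurrences, is at least $J-1$ under all three rules. No variable has a score above its number of occurrences, and $y$ has fewer than $J-1$ occurrences. Lemma 11 applies. ∎
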